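# A Volume Argument for $k$-NN Out-of-Distribution Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to flag out-of-distribution (OOD) inputs is to threshold their distance to the $k$-th nearest training point. Bahri, Jiang, Tay and Metzler (2021) proved that, for a Hölder density, this rule flags every point of zero density and no point of high density, with high probability. Their proof rests on a relative Vapnik–Chervonenkis (VC) inequality for balls. We give a short, self-contained proof with the same constants, using one Chernoff calculation, one exchange of integrals and Markov's inequality. It also allows smaller $k$ and works in every norm.

## 1 Introduction

Fraud screening, intrusion detection and medical monitoring all require recognizing inputs unlike the training data. The distance to the $k$-th nearest neighbor is a classical score for this task (Ramaswamy et al., 2000). More recently it has been applied to the embeddings of neural networks (Bahri et al., 2021; Sun et al., 2022).

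The main theorem of Bahri et al. (2021, Theorem 1) is a finite-sample guarantee for this score. At a single query point it follows from a binomial tail bound. The difficulty is that it holds at all points of $\mathbb R^d$ at once, with no dependence on the size or shape of the support. The original proof imports this uniformity from a lemma of Chaudhuri and Dasgupta (2010). Behind that lemma are the VC dimension of balls, the Sauer–Shelah lemma, and relative deviation inequalities proved by symmetrization with a ghost sample.

In this paper we replace those steps with the observation that *an error of the detector cannot be isolated*. If the detector errs at $x$, then every point near $x$ is the center of a ball whose sample count is far from its mean. One error thus forces the set of such centers to have a definite volume. The expected volume of that set is exponentially small in $k$, and bounding it involves only one ball at a time. Passing from a supremum to an integral in this way is an old device, used by Salem and Zygmund (1954) for random trigonometric polynomials.

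The paper makes three contributions:

- We prove the theorem with its original hypothesis, radius and density cutoff. The proof uses no VC theory, symmetrization or covering, and it derives the one tail bound it needs.
- The same proof lowers the requirement on $k$ from order $d\log n\cdot\log^2(2/\delta)$ to order $d\log(2d)+\log(n/\delta)$.
- The proof applies unchanged to any norm on $\mathbb R^d$.

## 2 Algorithm

Let $X_1,\dots,X_n\in\mathbb R^d$ be the training features and let $k$ be a positive integer. Write $B(x,s)$ for the open ball with center $x$ and radius $s$, and $v_ds^d$ for its volume. Let $N(B):=|\{i:X_i\in B\}|$.

**Definition 1.** The *$k$-NN radius* $r_k(x)$ is the $k$-th smallest of the distances $|x-X_i|$. It is $\infty$ if $k>n$.

Given a threshold $r$, the detector flags $x$ as OOD when $r_k(x)\ge r$. We use this rule in its counting form:

$$r_k(x)\ge r\iff N(B(x,r))<k. \tag{1}$$

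## 3 Theoretical Results

Throughout, $X_1,\dots,X_n$ are i.i.d. with density $f$, and a point is OOD if $f$ vanishes there. The support of $f$ need not be compact. Logarithms are natural and $n\ge2$. All proofs are in Appendix A.

### 3.1 High-recall result

The only regularity we require is that of Bahri et al.

**Assumption 1 (Smoothness).** There are $0<\beta\le1$ and $C_\beta>0$ with $|f(x)-f(x')|\le C_\beta|x-x'|^\beta$ for all $x,x'\in\mathbb R^d$.

Under condition (A), the following is their Theorem 1. Condition (B) is what our proof needs.

**Theorem 1.** *Let Assumption 1 hold, let $0<\delta<1$, and let $k$ satisfy at least one of*

$$k\ge 2^8\,\log^2(2/\delta)\cdot d\log n, \tag{A}$$

$$k\ge 10\,d\log(25d)+10\log(2n/\delta). \tag{B}$$

*Set*

$$r:=\left(\frac{k}{2C_\beta\, n\, v_d}\right)^{1/(\beta+d)},\qquad \lambda:=5\,C_\beta^{d/(\beta+d)}\left(\frac{k}{n\,v_d}\right)^{\beta/(\beta+d)}.$$

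*With probability at least $1-\delta$, every $x\in\mathbb R^d$ satisfies both implications:*

- $f(x)=0\ \Longrightarrow\ r_k(x)\ge r$;
- $r_k(x)\ge r\ \Longrightarrow\ f(x)\le\lambda$.

So no outlier is missed, and false alarms occur only where the density is at most $\lambda$. In the nontrivial range $k\le n$, condition (A) implies (B).

### 3.2 Precision result

As in Bahri et al., a condition from Zhao and Lai (2020) turns the density cutoff into a false-alarm rate.

**Assumption 2 (Boundary smoothness).** There are $0<\eta\le1$ and $C_\eta>0$ such that an in-distribution test point $X$, independent of the training sample, has $\mathbb P(f(X)\le t)\le C_\eta t^\eta$ for all $t>0$.

**Corollary 1.** *Add Assumption 2 to the hypotheses of Theorem 1. With probability at least $1-\delta$ over the training sample, the detector flags every OOD point and has false-alarm rate at most $C_\eta\lambda^\eta$.*

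Bahri et al. print this rate as $C_\eta\lambda$, which is what the argument gives when $\eta=1$.

## 4 Related Work

**Uniform Convergence over Balls.** The ball lemma of Chaudhuri and Dasgupta (2010) underlies the $k$-NN analyses of Dasgupta and Kpotufe (2014) and Bahri et al. (2021). Gu et al. (2019) use similar VC bounds for anomaly detection, as does Zamolodtchikov (2026) for regression. Portier (2026) recently gave an elementary proof of the relative VC inequalities for both tails. It uses a convexity lemma, a ghost sample, random signs and a separate argument for sets containing no sample point. To reach Theorem 1 from there, one must still bound the shatter coefficient of balls and invert the inequalities. That route controls balls of all radii at once. Ours does not, because two fixed radii suffice for Theorem 1.

**Pointwise and Grid Bounds.** Our tail estimate is the standard multiplicative Chernoff bound (Chernoff, 1952; Hagerup and Rüb, 1990). Singh and Póczos (2016) apply it to the $k$-NN radius at a fixed point. Zhao and Lai (2020) obtain uniform bounds for $k$-NN density estimation from a grid. For unbounded supports they add a covering assumption and treat the low-density region separately. A plain union bound over a grid on the support would make the condition on $k$ depend on the support. We avoid this by keeping a factor of the ball's mass in the Chernoff bound, which makes the bound integrable over $\mathbb R^d$.

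**From Suprema to Integrals.** The Salem–Zygmund argument uses the fact that a trigonometric polynomial stays large on an interval around its maximum; see Kahane (1985, Chapter 6). Computing the expected volume of a random set by integrating pointwise probabilities is the formula of Robbins (1944). Our two estimates of the mass of a ball are those of Bahri et al., with the radii perturbed as in grid arguments. What we add is the combination of these ideas into a direct proof of Theorem 1.

## 5 Discussion and Conclusion

### 5.1 What about other norms?

The proof uses only that the distance is a metric and that $\operatorname{vol}B(x,s)=v_ds^d$. Theorem 1 therefore holds for every norm, with $v_d$ the volume of its unit ball and Assumption 1 stated in that norm. The VC route depends on the shape of the ball. Translates of a convex body in $\mathbb R^3$ can shatter arbitrarily large sets (Naszódi and Taschuk, 2010), and Bhusal et al. (2026) adapt that construction to norms.

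### 5.2 Conclusion

The uniform guarantee for the $k$-NN detector follows from a one-ball estimate, because each error occupies volume. We have not treated the separate results of Bahri et al. on ranking and label smoothing.

# Appendix

## A Proofs

Let $\mu(B):=n\int_Bf$ be the mean of $N(B)$. Call a ball $B$ *misleading* if

$$\mu(B)\le\tfrac35k\ \text{ and }\ N(B)\ge k,\qquad\text{or}\qquad \mu(B)\ge\tfrac85k\ \text{ and }\ N(B)<k.$$

**Lemma 1 (Volume of misleading centers).** *Let $k\ge4$ and $s>0$, and let $V(s)$ be the volume of $\{y\in\mathbb R^d: B(y,s)\text{ is misleading}\}$. Then*

$$\mathbb E\,V(s)\le n\,e^{-k/10}\,v_ds^d.$$

*Proof.* Fix a ball $B$ and write $N=N(B)$, $\mu=\mu(B)$ and $t=\mu/k$. We claim that

$$\mathbb P(B\text{ is misleading})\le\mu\, e^{-k/10}. \tag{2}$$

The probability is zero unless $0<t\le3/5$ or $t\ge8/5$. In both of these ranges a misleading ball has $t^{k-N}\ge1$. Since $N$ is binomial,

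$$\mathbb P(B\text{ is misleading})\le\mathbb E\,t^{k-N}=t^k\left(1+\frac\mu n\Big(\frac1t-1\Big)\right)^n\le\big(te^{1-t}\big)^k.$$

The function $te^{1-t}$ increases up to $t=1$ and then decreases. Its values at $3/5$ and $8/5$ are $0.895\ldots$ and $0.878\ldots$, so it is below $0.9$ on both ranges. Bound one of the $k$ factors by $et$ and the others by $0.9$. This gives $\frac{e}{0.9k}\,\mu\,(0.9)^k\le\mu e^{-k/10}$, proving (2).

Now integrate (2) over the center. By Tonelli's theorem,

$$\mathbb E\,V(s)\le e^{-k/10}\int\mu(B(y,s))\,dy=n\,e^{-k/10}\int f(z)\operatorname{vol}B(z,s)\,dz=n\,e^{-k/10}\,v_ds^d.\qquad\square$$

*Proof of Theorem 1.* Put $h:=C_\beta r^\beta$, $\varepsilon:=1/(24d)$ and $r_\pm:=(1\pm\varepsilon)r$. The definitions of $r$ and $\lambda$ give

$$n\,h\,v_dr^d=k/2,\qquad\lambda\ge5h.$$

Suppose that one of the two implications fails at some $x$, and let $y$ be any point of $B(x,\varepsilon r)$. By (1), there are two cases.

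*Missed outlier: $f(x)=0$ and $N(B(x,r))\ge k$.* We have
$$B(x,r)\subseteq B(y,r_+)\subseteq B(x,(1+2\varepsilon)r),$$
and $f\le(1+2\varepsilon)^\beta h$ on the last ball. Hence $N(B(y,r_+))\ge k$ and, since $\beta\le d$,

$$\mu(B(y,r_+))\le(1+2\varepsilon)^{d+\beta}\,\frac k2\le e^{1/6}\,\frac k2\le\frac35k.$$

So $B(y,r_+)$ is misleading.

*False alarm: $f(x)>\lambda$ and $N(B(x,r))<k$.* We have $B(y,r_-)\subseteq B(x,r)$, and $f\ge\lambda-h\ge4h$ on the latter ball. Hence $N(B(y,r_-))<k$ and

$$\mu(B(y,r_-))\ge(1-\varepsilon)^d\,2k\ge\frac{23}{24}\cdot2k\ge\frac85k.$$

So $B(y,r_-)$ is misleading.

Since $y\in B(x,\varepsilon r)$ was arbitrary, a failure anywhere forces $V(r_+)+V(r_-)\ge v_d(\varepsilon r)^d$. Under (B), Markov's inequality and Lemma 1 bound the probability of this event by

$$n\,e^{-k/10}\,\frac{(1+\varepsilon)^d+(1-\varepsilon)^d}{\varepsilon^d}\le2n\,(25d)^d\,e^{-k/10}\le\delta.$$

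It remains to treat (A). If $k>n$, neither case can occur: the first needs $k$ sample points, and the second would give $n\ge\mu(B(x,r))\ge2k$. If $k\le n$, put $L:=\log(2/\delta)$ and $D:=d\log n$. Both $L$ and $\log n$ exceed $2/3$, so (A) gives $n\ge k\ge25d$. The right side of (B) is then at most

$$10(2D+L)\le30\max(L,D)\le2^8L^2D\le k.$$

Thus (B) holds, and the proof is complete. $\square$

*Remark.* The condition $n\ge2$ is implicit in the original statement, since (A) is vacuous for $n=1$ and the conclusion can then fail. Take $n=k=d=\beta=C_\beta=1$ and $f(x)=\max(1-|x|,0)$. Then $r=1/2$, and the outlier $x=1$ is missed with probability $1/8$.

*Proof of Corollary 1.* On the event of Theorem 1, every zero of $f$ is flagged and every flagged point lies in $\{f\le\lambda\}$. By Assumption 2, a test point falls in this set with probability at most $C_\eta\lambda^\eta$. $\square$
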